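# A Short Competitive Analysis of Online Demand Response with Inelastic Demands and Apparent Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid operator must accept or refuse each inelastic demand on arrival while keeping the apparent power within a time-varying capacity. Karapetyan, Khonji, Chau and Elbassioni gave a randomized algorithm for this problem that loses only a logarithmic factor against the offline optimum. In their setting, no demand exceeds the smallest capacity, the demands lie in one quadrant, and requests arrive in order of start time. The capacities, and bounds on the durations and demand-to-utility ratios, are known in advance. We give a short, self-contained proof of their guarantee in the same setting. It uses a simpler algorithm, which shortlists customers by a price test and samples the shortlist at a fixed rate. One martingale controls all time slots of a request at once. The same martingale also yields the guarantee for the original algorithm, after three corrections to its pseudocode.

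**Keywords:** Demand response, inelastic demands, apparent power, competitive analysis, maximal inequality.

## I. Introduction

An islanded microgrid has a limited supply that varies with its renewable sources. Many of its loads must be served in full or not at all, and the operator has to commit to each one before seeing later requests. Since the supply limits apparent power, the constraint in each time slot is on the magnitude of a sum of complex numbers.

Karapetyan, Khonji, Chau and Elbassioni [1] studied this problem when no demand exceeds the smallest capacity and requests arrive in order of start time. Their main theorem gives a randomized online algorithm with competitive ratio
$$\Omega\left(\frac{\cos\frac\theta2}{\log\big(1+T_{\max}\,a^{\max}/a^{\min}\big)}\right).$$
Here $\theta\le\pi/2$ is the largest phase difference between demands, $T_{\max}$ is a known bound on their durations, and $[a^{\min},a^{\max}]$ is a known range for their demand-to-utility ratios.

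Their proof runs a continuous primal-dual process on two linear programs, one for small demands and one for large demands. A bottleneck argument reduces the large demands to fractional independent sets. Each fractional solution then needs its own rounding analysis, and the harder of the two is imported from [3].

This paper obtains the same ratio, under the same assumptions, from two facts.

1. A deterministic price test shortlists customers worth at least $\frac13\cos\frac\theta2$ times the optimum. Their load exceeds the capacities by at most a logarithmic factor $R$.
2. If the shortlist is sampled at rate $1/(9R)$ within one of two size classes, each sampled customer fits with probability at least $1/8$.

The proof (Theorem 1, Appendices A–C) needs no linear program, continuous process or bottleneck argument, and it relies on no outside result. Since the theorem of [1] names a particular algorithm, we also prove the bound for that algorithm, with three corrections to its pseudocode (Theorem 2, Appendix D).

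## II. Related Work

### A. Online Algorithms

Admission by exponentially growing prices is due to Awerbuch, Azar and Plotkin [4], and its primal-dual form is presented by Buchbinder and Naor [2]. For requests that occupy time intervals, Sun et al. [5] and Amidu, Elbassioni and Gabor [6] obtain logarithmic guarantees when each demand is smaller than the capacity by a logarithmic factor. Our price rule and its analysis come from this line of work. The rule is essentially that of [6] with slower price growth, which admits large demands at the cost of overloading the slots.

Following a deterministic filter by random selection is an idea of Leonardi et al. [7] in call control. Tossing a coin between items above and below half the capacity is standard for knapsack constraints; see [9]. Online rounding for unit demands and a constant inventory is studied in [11].

Sampling with correction under non-uniform capacities was analyzed by Chakrabarti et al. [3] and by Chekuri, Vondrák and Zenklusen [8]. These analyses select a sequence of edges of decreasing capacity, bound the overload probability at each, and add the bounds. We replace that step by Ville's maximal inequality [10]. This replacement, and its combination with an integral price rule, are the contribution of the present paper.

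### B. Alternating Current Electric Power Allocation

Knapsack problems with complex demands were applied to power allocation by Yu and Chau [12], and the offline scheduling version is treated in [13]. Inequality (3) below, which compares apparent power with a sum of magnitudes, appears in [14]. A later journal article [15] also treats online demand response in islanded microgrids. We did not have its full text, and our comparisons are with [1].

## III. Model and Problem Formulation

### A. Customer and Load Model

The time slots are $\mathcal T=\{1,\dots,m\}$, with capacities $C_t>0$ known in advance. Customers $k=1,\dots,n$ arrive one at a time. Customer $k$ reveals a demand $S_k\in\mathbb C$, an interval $T_k\subseteq\mathcal T$ and a utility $u_k>0$. It is then accepted or refused irrevocably.

The demands lie in a sector of angle $\theta<\pi$ with apex at the origin. This includes the range $\theta\le\pi/2$ of [1]. We write $d_k\triangleq|S_k|$ and, for a set $B$ of customers,
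$$u(B)\triangleq\sum_{k\in B}u_k,\qquad L_t(B)\triangleq\sum_{k\in B:\,t\in T_k}d_k .$$

### B. Optimization under Generation Capacity Constraint

The complex-demand scheduling problem $\mathrm{CSP_C}$ asks for a set $B$ that maximizes $u(B)$ subject to
$$\Big|\sum_{k\in B:\,t\in T_k}S_k\Big|\le C_t\qquad\forall t\in\mathcal T. \tag{1}$$
Its optimal value is denoted by $\mathrm{Opt}$.

### C. Competitive Ratio

The competitive ratio $\mathtt{CR}$ of a randomized online algorithm is the infimum, over inputs fixed in advance, of its expected utility divided by $\mathrm{Opt}$. We work under the assumptions of [1].

1. *No bottleneck (NBA).* For all $k$, $d_k\le C_{\min}\triangleq\min_t C_t$.
2. *Known bounds.* Positive numbers $a^{\min},a^{\max},T_{\max}$ are given such that $a^{\min}\le d_k/u_k\le a^{\max}$ and $|T_k|\le T_{\max}$ for all $k$. We put $\rho\triangleq a^{\max}/a^{\min}$.
3. *Arrival in order of start time.* If $j<k$, then $T_j$ starts no later than $T_k$.

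Assumption 3 is implicit in [1], where the proof of Lemma 5 looks for conflicts only at a customer's arrival slot. The remark closing the appendix shows that the algorithm of [1] needs it. The separate bounds on utilities assumed in [1] are not used here.

## IV. Competitive Online Algorithm

The algorithm keeps a price $y_t$ for each slot and shortlists every customer whose utility covers the price of its demand. A shortlisted customer raises the prices whether or not it is served. The shortlist $A$ is therefore deterministic, and only the accepted set $B$ is random.

Call customer $k$ *light* if $d_k\le C_{\min}/2$, and *heavy* otherwise. Set
$$\eta\triangleq\frac1{T_{\max}\,a^{\max}},\qquad R\triangleq1+\log_2(1+T_{\max}\rho).$$

> **Algorithm 1:** $\mathtt{Shortlist}$
>
> **Initialization.** Set $A,B\leftarrow\emptyset$ and $y_t\leftarrow0$ for all $t$. Choose the light or the heavy class by a fair coin.
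>
> **On arrival of customer $k$:**
>
> 1. If $d_k\sum_{t\in T_k}y_t>u_k$, refuse $k$ and skip the remaining steps.
> 2. Add $k$ to $A$, and set $y_t\leftarrow y_t+\dfrac{d_k}{C_t}(y_t+\eta)$ for each $t\in T_k$.
> 3. If $k$ is in the chosen class, *sample* it independently with probability $\dfrac1{9R}$.
> 4. If $k$ is sampled and $L_t(B)+d_k\le C_t$ for all $t\in T_k$, accept $k$ and add it to $B$. Otherwise refuse it.

**Theorem 1.** *Under Assumptions 1–3, for any $\theta<\pi$, algorithm $\mathtt{Shortlist}$ always outputs a feasible solution of $\mathrm{CSP_C}$, and*
$$\mathtt{CR}(\mathtt{Shortlist})\ \ge\ \frac{\cos\frac\theta2}{432\,R}\ =\ \Omega\left(\frac{\cos\frac\theta2}{\log\big(1+T_{\max}\frac{a^{\max}}{a^{\min}}\big)}\right).$$

The proof is given in Appendices A–C.

## V. Guarantee for the Original Algorithm

We now describe algorithm $\mathtt{Online}$ of [1]. Nothing in this section is needed for Theorem 1.

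Measure utility in units for which $a^{\max}=1$, and let $\delta=0.333$. Customer $k$ is *small* if $d_k\le\delta\min_{t\in T_k}C_t$, and *large* otherwise. Each class has a packing system in variables $z_k\ge0$, with sums taken over that class:
$$\begin{aligned}
\text{small:}\quad&\sum_{k:\,t\in T_k}\frac{d_k}{u_k}z_k\le C_t\quad\forall t,\qquad z_k\le u_k\quad\forall k;\\
\text{large:}\quad&\sum_{k:\,t\in T_k}\frac{z_k}{u_k}\le1\quad\forall t.
\end{aligned}$$

Write either system as $\sum_k a_{k,i}z_k\le b_i$, and give each row $i$ a price $y_i$, initially zero. When $k$ arrives, let $N_k$ be the largest coefficient seen so far times the largest number of rows containing any one variable seen so far. The algorithm raises $z_k$ continuously from zero while $\sum_i a_{k,i}y_i<1$. In each row containing $z_k$ it maintains
$$y_i\leftarrow\max\Big\{y_i,\ \frac{\exp\big(\sum_j a_{j,i}z_j/(2b_i)\big)-1}{N_k}\Big\}. \tag{2}$$

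A fair coin, tossed at the start, chooses one class. Its customers are sampled independently, with probability $\alpha_Sz_k/(u_kr_S)$ if small and $\alpha_Lz_k/(u_kr_L)$ if large. Here $\alpha_S,\alpha_L$ are constants and
$$r_S=2\ln\big(1+(T_{\max}+1)\rho\big),\qquad r_L=2\ln\big(1+T_{\max}\rho/\delta\big).$$
A sampled customer is accepted unless this would violate (1).

This description corrects the pseudocode of [1] in three places.

- **Units.** The rows $z_k\le u_k$ have coefficient $1$, which must lie in the range $[a^{\min},a^{\max}]$ used for $r_S$. Our choice of units ensures this, and replaces the truncation of these bounds at $1$ in the pseudocode.
- **The factor $r_L$.** The pseudocode has $u^{\min}/u^{\max}$ where its analysis needs the reciprocal. For the stated competitive ratio, that reciprocal must also be taken over large customers only. We use its upper bound $\rho/\delta$.
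- **The capacity test.** The pseudocode compares the total load with the residual capacity, so it counts accepted demands twice. We use the test described in the proof in [1].

The pseudocode and the proof in [1] also assign the values $0.138$ and $1/2$ to $\alpha_S,\alpha_L$ in opposite orders. The next theorem covers both.

**Theorem 2.** *Fix $\alpha_S,\alpha_L\in(0,\frac12]$. Under Assumptions 1–3, for any $\theta<\pi$, algorithm $\mathtt{Online}$ with the corrections above always outputs a feasible solution of $\mathrm{CSP_C}$, and*
$$\mathtt{CR}(\mathtt{Online})=\Omega\left(\frac{\cos\frac\theta2}{\log(1+T_{\max}\rho)}\right).$$

The proof is given in Appendix D.

## VI. Conclusion

Under Assumptions 1–3, the guarantee of [1] follows from one price rule and one maximal inequality. The voltage-constrained problem of [1] is an instance of (1) with real demands and constant capacity, so Theorem 1 applies to it with $\theta=0$ whenever its coefficients satisfy the same assumptions. We have not optimized the constants or compared the two algorithms empirically.

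## Appendix

### A. Linear Bounds on Apparent Power

For every set $B$ and slot $t$,
$$\cos\tfrac\theta2\cdot L_t(B)\ \le\ \Big|\sum_{k\in B:\,t\in T_k}S_k\Big|\ \le\ L_t(B). \tag{3}$$
The upper bound is the triangle inequality. For the lower bound, project the sum onto the bisector of the sector. Each $S_k$ contributes at least $d_k\cos\frac\theta2$.

In particular, an optimal set $O$ satisfies $L_t(O)\le C_t\sec\frac\theta2$ for all $t$.

### B. The Price Rule

The final prices and shortlist of Algorithm 1 have three properties.

- **(A1)** $\sum_t C_ty_t\le2u(A)$.
- **(A2)** $u_k\le d_k\sum_{t\in T_k}y_t$ for every $k\notin A$.
- **(A3)** $L_t(A)\le RC_t$ for every $t$.

***Proof of* (A1).** Shortlisting $k$ increases $\sum_tC_ty_t$ by $d_k\sum_{t\in T_k}y_t+d_k|T_k|\eta$, with prices taken before the update. The first term is at most $u_k$ by step 1. The second is at most $d_k/a^{\max}\le u_k$. ∎

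***Proof of* (A2).** The inequality held when $k$ arrived, and prices never decrease. ∎

***Proof of* (A3).** We may assume that $y_t$ is updated at least once. An update multiplies $y_t+\eta$ by $1+d_k/C_t$. Since $d_k/C_t\in[0,1]$, this factor lies between $2^{d_k/C_t}$ and $2$. Just before the last update, step 1 gives $y_t\le u_k/d_k\le1/a^{\min}$. Hence the final price satisfies
$$\eta\,2^{L_t(A)/C_t}\ \le\ y_t+\eta\ \le\ 2\Big(\frac1{a^{\min}}+\eta\Big)\ =\ \eta\,2^R. \qquad ∎$$

### C. Proof of Theorem 1

*Proof.* Step 4 keeps $L_t(B)\le C_t$, so $B$ is feasible by (3).

**Value of the shortlist.** Let $O$ be optimal. By (A2), (3) and (A1), in that order,
$$u(O\setminus A)\le\sum_t y_tL_t(O)\le\sec\tfrac\theta2\sum_tC_ty_t\le2\sec\tfrac\theta2\cdot u(A).$$
Adding $u(O\cap A)\le u(A)$ gives
$$u(A)\ge\tfrac13\cos\tfrac\theta2\cdot\mathrm{Opt}. \tag{4}$$

**Sampling and correction.** Fix $k\in A$ and condition on the coin choosing its class. Let $X$ be the set of sampled customers that precede $k$. If $k$ is sampled but refused, then $L_t(X)+d_k>C_t$ for some $t\in T_k$. This implies $L_t(X)>C_t/3$:

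- If $k$ is light, then $d_k\le C_t/2$, so $L_t(X)>C_t/2$.
- If $k$ is heavy, then $L_t(X)>0$ by NBA, so $L_t(X)$ includes a heavy demand. Thus $d_k\le C_{\min}<2L_t(X)$, and $C_t<3L_t(X)$.

By (A3), $\mathbb E[L_t(X)]\le C_t/9$ for all $t$. Lemma 1 below, with $\beta=\frac19$, $\gamma=\frac13$ and $\lambda=2$, gives
$$\mathbb P\big[L_t(X)\ge C_t/3\text{ for some }t\in T_k\big]\le e^{2/9}\,3^{-1/3}<\tfrac78 .$$
The sampling of $k$ is independent of $X$. Taking the coin into account, $k$ is accepted with probability at least $\frac12\cdot\frac1{9R}\cdot\frac18=\frac1{144R}$. Therefore $\mathbb E[u(B)]\ge u(A)/(144R)$, and (4) completes the proof. ∎

**Lemma 1.** *Let Assumptions 1 and 3 hold. Fix a customer $k$ and numbers $\beta,\gamma,\lambda>0$. Let $X$ contain each customer $j<k$ independently with probability $p_j$, and suppose that $\mathbb E[L_t(X)]\le\beta C_t$ for all $t\in T_k$. Then*
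$$\mathbb P\big[L_t(X)\ge\gamma C_t\text{ for some }t\in T_k\big]\ \le\ q\triangleq e^{\lambda\beta}(1+\lambda)^{-\gamma}.$$

*Proof.* We may assume $q<1$. Rescale so that $C_{\min}=1$, which gives $d_j\le1\le C_t$.

Renumber the customers $1,\dots,k-1$ in nonincreasing order of their last slots. None of their intervals starts later than $T_k$. So for $t\in T_k$, those containing $t$ are exactly those ending at $t$ or later, and they form a prefix $\{1,\dots,i(t)\}$. Define $M_0=1$ and
$$M_i=\prod_{j\le i}\frac{1+\lambda d_j\mathbf 1[j\in X]}{1+\lambda d_jp_j}.$$
The factors are independent and positive, and each has mean $1$.

Suppose that $L_t(X)\ge\gamma C_t$ for some $t\in T_k$. Apply $1+\lambda d\ge(1+\lambda)^d$, valid for $d\in[0,1]$, to the numerators, and $1+s\le e^s$ to the denominators. This yields
$$M_{i(t)}\ \ge\ (1+\lambda)^{\gamma C_t}e^{-\lambda\beta C_t}\ =\ q^{-C_t}\ \ge\ 1/q .$$

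It remains to show that $\mathbb P[\max_iM_i\ge1/q]\le q$, which is Ville's inequality. Let $E_i$ be the event that $i$ is the first index with $M_i\ge1/q$. These events are disjoint, and $E_i$ depends only on the first $i$ factors. Hence
$$1=\mathbb E[M_{k-1}]\ge\sum_i\mathbb E[M_{k-1}\mathbf 1_{E_i}]=\sum_i\mathbb E[M_i\mathbf 1_{E_i}]\ge\frac1q\sum_i\mathbb P[E_i]. \qquad ∎$$

### D. Proof of Theorem 2

Lemma 1 takes the place of the rounding theorem that [1] imports from [3]. The other steps are condensed forms of arguments in [1]–[3], proved here in full.

*Proof.* Feasibility is enforced by the capacity test. Put $c=\cos\frac\theta2$, and split an optimal set into its small part $O_S$ and its large part $O_L$. In each case below, condition on the coin choosing that class, and let $X$ be the set of sampled customers preceding $k$. By (3), a sampled customer $k$ is refused only if $L_t(X)+d_k>C_t$ for some $t\in T_k$.

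**Small demands.** The nonzero coefficients lie in $[1/\rho,1]$, and each variable is in at most $T_{\max}+1$ rows. By (3), the vector equal to $cu_k$ on $O_S$ and zero elsewhere is feasible. Lemma 2 below then shows that $z/r_S$ is feasible and that $\sum_kz_k\ge c\,u(O_S)$.

Consequently the sampling probabilities are at most $\frac12$, and $\mathbb E[L_t(X)]\le C_t/2$. Refusing a sampled $k$ requires $L_t(X)>(1-\delta)C_t>\frac23C_t$ for some $t\in T_k$. By Lemma 1 with $\lambda=\frac13$, this has probability at most $e^{1/6}(4/3)^{-2/3}<0.98$. The expected utility is therefore at least
$$0.02\,\alpha_S\,c\,u(O_S)/r_S. \tag{5}$$

**Large demands.** Here $\delta C_{\min}<d_k\le C_{\min}$, so the coefficients $1/u_k$ differ by a factor of at most $\rho/\delta$.

Call slot $t$ *narrow* if $C_t<C_{\min}/\delta$. By (3), at most $1/(c\delta^2)$ members of $O_L$ use any one narrow slot. Every large customer uses some narrow slot. If it uses slot $t$, it therefore uses the nearest narrow slot at or before $t$, or the nearest one at or after $t$. So at most $2/(c\delta^2)$ members of $O_L$ use any slot, and the vector equal to $\frac12c\delta^2u_k$ on $O_L$ and zero elsewhere is feasible. By Lemma 2, $z/r_L$ is feasible and $\sum_kz_k\ge\frac12c\delta^2u(O_L)$.

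By NBA, a sampled $k$ is refused only if an earlier sampled interval meets $T_k$. Any such interval contains the first slot of $T_k$, and the sampling probabilities at that slot sum to at most $\alpha_L\le\frac12$. The expected utility is therefore at least
$$\tfrac14\,\alpha_L\,\delta^2c\,u(O_L)/r_L. \tag{6}$$

Both $r_S$ and $r_L$ are $O(\log(1+T_{\max}\rho))$, and $u(O_S)+u(O_L)=\mathrm{Opt}$. Averaging (5) and (6) proves the theorem. ∎

**Lemma 2** (after [2])**.** *Let $z$ be the output of process (2), and suppose that $r\ge2\ln(1+N_k/a_{k,i})$ whenever $a_{k,i}>0$. Then $z/r$ is feasible, and $\sum_kz_k\ge\sum_kz_k^*$ for every feasible $z^*$.*

*Proof.* Since $N_k$ never decreases, prices change continuously. Whenever $z_k$ raises the load of row $i$, we have $y_i\le1/a_{k,i}$. Then (2) gives $\sum_ja_{j,i}z_j\le rb_i$, so $z/r$ is feasible.

A price rises only while it equals the second term of (2). Thus, as $z_k$ grows,
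$$\frac{d}{dz_k}\sum_ib_iy_i\ \le\ \frac12\sum_ia_{k,i}\Big(y_i+\frac1{N_k}\Big)\ \le\ 1 .$$
At the end, $\sum_ia_{k,i}y_i\ge1$ for every $k$. Hence
$$\sum_kz_k^*\le\sum_iy_i\sum_ka_{k,i}z_k^*\le\sum_ib_iy_i\le\sum_kz_k. \qquad ∎$$

**Remark.** The guarantee for $\mathtt{Online}$ fails without Assumption 3. Take $m$ slots, and let all capacities and demands equal $1$. First present one single-slot customer of utility $1$ for each slot. Then present a customer of utility $m^2$ who requests all $m$ slots.

All customers are large. When that class is chosen, each of the first $m$ has $z_k=2\ln2$ and is accepted independently with probability $\Theta(1/\log m)$. The last customer then fits with probability $e^{-\Omega(m/\log m)}$. The expected utility is $O(m)$ while $\mathrm{Opt}=m^2$, so the ratio is $O(1/m)$ rather than $\Omega(1/\log m)$.
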